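\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Rfix}{\mathcal{R}^{\mathrm{fix}}_N}
\newcommand{\Rfb}{\mathcal{R}^{\mathrm{fb}}_N}
\newcommand{\Gfix}{G_{\mathrm{fix}}}
\newcommand{\Gfb}{G_{\mathrm{fb}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Optimal linear receivers for a signal observed with L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth periodic signal with zero mean is observed in L\'evy noise through $N$ linear functionals of the trajectory, so that the jumps cannot be deleted beforehand. The statistician chooses the functionals, possibly with feedback. For H\"older classes of integer order we find the minimax quadratic risk, optimized over all such receivers, up to factors depending only on the smoothness. This result is non asymptotic and needs no moments. It holds for the robust risk over all L\'evy noises with a given bound on the Pruitt function, and for each individual subordinated Brownian motion. Integration over $N$ equally spaced windows of a suitable width is optimal in order.

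We also find the exact risk on Sobolev balls for a known subordinated noise with a Brownian part of intensity $\ve\to0$ and about $cN$ strong impulses, when $\ve^2N\to\infty$. Without feedback it is the Pinsker risk with the signal/noise ratio multiplied by $\max_{0\le\tau\le1}\tau e^{-c\tau}$. With feedback the factor is $\min(1,1/c)$, provided that $c\le1$ or the impulse sizes are spread over many scales. The main tool is an information inequality for sequentially chosen functionals, derived from the Mecke formula.
\end{abstract}

\section{Introduction}

We study the estimation of a deterministic signal $S$ in the continuous time regression model
\begin{equation}\label{model}
dy_t=S(t)\,dt+\ve\,d\xi_t,\qquad 0\le t\le1,
\end{equation}
where $\xi$ is a L\'evy process and $\ve>0$. For Brownian $\xi$ the exact asymptotic minimax risk is due to Pinsker \cite{Pi}. The jumps of $\xi$ describe impulse interference \cite{Mi}. Beltaief, Chernoyarov and Pergamenchtchikov \cite{BCP} treated \eqref{model} with possibly infinite L\'evy measures. They delete all jumps above a small threshold and apply model selection to $[1/\ve^2]$ Fourier coefficients of what remains. Their procedure attains the Pinsker constant for the robust risk over a family of noises with bounded variance. The matching lower bound comes from the Brownian component alone.

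The deletion step needs the trajectory with infinite time resolution. With such a record the impulses cost essentially nothing (compare Mariucci \cite{Ma}). A receiver has less. It passes its input through finitely many correlators, filters or samplers, and the processing starts from their outputs
\begin{equation}\label{out}
x_n=\int_0^1\psi_n(t)\,dy_t,\qquad 1\le n\le N.
\end{equation}
The impulses are now mixed with the signal before anything can be deleted. To know what they cost, one has to solve a design problem. Which $N$ test functions are best? What risk do they give? Does it help to choose each of them after seeing the earlier outputs?

Our first answer involves a single functional of the noise. Let $\varrho^2$ be the Gaussian coefficient and $\Pi$ the L\'evy measure, and put
\begin{equation}\label{JN}
\Psi(u)=\varrho^2u^2+\int\min(1,u^2z^2)\,\Pi(dz),\qquad
J_N(\Psi)=\sup_{u>0}\frac{4Nu^2}{(N+\Psi(u))^2}.
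\end{equation}
For periodic signals with zero mean and $|S^{(k)}|\le1$, the best risk over all receivers and all estimators is of order
\[
\min\big\{1,\ (\ve^2/J_N)^{2k/(2k+1)}+N^{-2k}\big\}.
\]
This holds for the robust risk over all L\'evy noises whose function \eqref{JN} is at most $\Psi$. It also holds for each known subordinated Brownian motion. The bound is attained by \emph{gated sampling}, that is, by integration over $N$ equally spaced windows which need not cover $[0,1]$. Thus no basis, code or feedback rule improves on gated sampling by more than a constant factor.

Next we compute the exact constants on Sobolev balls. Here the noise is known and consists of a Brownian motion and about $cN$ strong, conditionally Gaussian impulses, and $\ve^2N\to\infty$. Without feedback, gated sampling is asymptotically exactly optimal. It retains the fraction $e^{-c}$ of the signal/noise ratio if $c\le1$ and the fraction $1/(ec)$ if $c>1$. In the second case it is switched off for part of the time. Feedback raises the fraction to $\min(1,1/c)$. This is optimal if $c\le1$ or if the impulse sizes are spread over many scales. In the remaining case we determine the optimal fraction only within a factor $3/2$. All our procedures use the smoothness parameters and the noise law (or its bound $\Psi$). We do not study adaptation to them.

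The closest statistical results prescribe the observation scheme. Konev and Pergamenshchikov \cite{KP} obtain robust efficiency from discrete data, and A\"it-Sahalia and Jacod \cite{AJ} study the Fisher information of sampled L\'evy processes. For regression with independent non Gaussian errors, Efromovich \cite{Ef} finds sharp constants and Young, Shah and Samworth \cite{YSS} adapt to the error law. In signal processing, particular linear measurements are used to cancel sparse impulses; see Wolf \cite{Wo} and Studer et al.\ \cite{St}. Haikin and Zamir \cite{HZ} compare frames under random erasures. Wu and Verd\'u \cite{WV} show that about one generic measurement per nonzero coordinate suffices for noiseless recovery, and our feedback receiver uses this idea.

Lower bounds under feedback are known in sparse recovery. In Arias-Castro, Cand\`es and Davenport \cite{ACD} each measurement has a norm constraint and its own independent Gaussian error. In Price and Woodruff \cite{PW} a Gaussian vector is added before the measurements are taken. In \eqref{out} there is no norm constraint and all outputs share one non Gaussian trajectory, so early outputs can be used to find and avoid its jumps. We know of no earlier solution of the design problem for this model, with or without feedback.

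Our lower bounds start from the fact that leverage scores add up to the dimension $N$. Combining this with a rank one update is familiar for independent designs (see, for example, Mourtada \cite{Mo}). Under feedback that argument breaks down, because an additional jump changes all later test functions. We show that a jump cannot lower the likelihood of the outputs much before its own leverage becomes large. This yields a van Trees inequality for every receiver. The exact constant without feedback comes from a pair of differential inequalities in the jump intensity.

Sections \ref{s:cond} and \ref{s:tr} describe the noises, the signals and the receivers. Section \ref{s:main} states the theorems and Section \ref{s:vt} the information inequalities. The lower and upper bounds are derived in Sections \ref{s:low} and \ref{s:up}. The information inequalities are proved in Section \ref{s:pr}, and an auxiliary lemma in the Appendix.

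\section{Main conditions}\label{s:cond}

Let $Q$ be the law of $\xi$. We denote by $\Psi_Q$ the function in \eqref{JN}. It is the function of Pruitt \cite{Pr} at the point $1/u$, without its drift term. For any function $\Psi$ of this form we define the family of L\'evy noises
\[
\cQ(\Psi)=\{Q:\ \Psi_Q(u)\le\Psi(u)\ \text{for all }u>0\}.
\]
Its members may have any drift and need be neither symmetric nor integrable.

We call $Q$ \emph{conditionally Gaussian} if $\xi_t=B_{A_t}$, where $B$ is a Brownian motion and $A$ is an independent subordinator with drift $\varrho^2$ and L\'evy measure $\nu$. Then $\Pi=\int\mathcal N(0,a)\,\nu(da)$. Examples are Middleton's class A noise (Poisson impulses with Gaussian amplitudes) and the symmetric stable, variance gamma and normal inverse Gaussian processes, with or without a Brownian part. By Jensen's inequality,
\begin{equation}\label{psistar}
\Psi_Q(u)\le\Psi^*_Q(u):=\varrho^2u^2+\int\min(1,au^2)\,\nu(da).
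\end{equation}

Let $k\ge1$ be an integer and $r>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L_2[0,1]$. The signals are $1$-periodic, have an absolutely continuous derivative of order $k-1$, and satisfy $\int_0^1S\,dt=0$. The last condition separates $S$ from the drift of the noise. Among such signals we consider the classes
\[
H^k_r=\{S:\|S^{(k)}\|_\infty^2\le r\},\qquad W^k_r=\{S:\|S^{(k)}\|^2\le r\}.
\]
On both of them $S,\dots,S^{(k-1)}$ are bounded by $\sqrt r$.

In the asymptotic results $N$ and $Q$ depend on $\ve$, and we use the following conditions as $\ve\to0$.

\medskip\noindent
$(\mathbf C_1)$ \emph{The noise is conditionally Gaussian with $\varrho=1$ and $\nu=\nu_0+\lambda F$, where $F$ is a probability measure on $[a_*,\infty)$, and}
\[
\ve^2N\to\infty,\qquad \frac\lambda N\to c\in[0,\infty),\qquad Na_*\to\infty,\qquad \int a\,\nu_0(da)\to0 .
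\]
$(\mathbf C_2)$ \emph{The measure $F$ satisfies} $\sup_{z>0}F([z,2z])\to0$.

\begin{remark}
We call the jumps coming from $\lambda F$ \emph{strong}: they dominate a Brownian increment over a time $1/N$. The class A noise $\nu=\lambda\delta_a$ meets the requirements on $\nu$ in $(\mathbf C_1)$ if $\lambda/N\to c$ and $Na\to\infty$. The variance gamma noise $\nu(da)=c(N/\ln N)\,a^{-1}e^{-a}da$, $c>0$, meets them with $a_*=\sqrt{\ln N}/N$, and also satisfies $(\mathbf C_2)$.
\end{remark}

\section{Transformation of the observations}\label{s:tr}

A \emph{receiver} replaces the trajectory by the outputs \eqref{out}, where the $\psi_n$ are left continuous functions of bounded variation on $(0,1]$. The integrals are then defined path by path, as limits of left Riemann sums. The receiver is \emph{fixed} if the $\psi_n$ are deterministic. In a receiver \emph{with feedback}, $\psi_n(t)=\psi_n(t;x_1,\dots,x_{n-1})$ may be any jointly measurable choice. Every test function may act on the whole trajectory, and the outputs are exact real numbers.

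\emph{Gated sampling} with $n\le N$ windows of width $h\le1/n$ is the fixed receiver with outputs $y_{i/n+h}-y_{i/n}$, $0\le i<n$.

For a signal class $\Theta$ and a noise family $\cQ$ we set
\[
\Rfix(\Theta,\cQ)=\inf_{\psi}\ \inf_{\wh S}\ \sup_{S\in\Theta}\ \sup_{Q\in\cQ}\ \E_{Q,S}\|\wh S-S\|^2 .
\]
The infima are over all fixed receivers and all estimators based on $x_1,\dots,x_N$. The risk $\Rfb$ is defined in the same way with feedback allowed. Our lower bounds are Bayesian, so they also cover randomized receivers.

\section{Main results}\label{s:main}

\subsection{Non asymptotic bounds}

With $J_N=J_N(\Psi)\in(0,\infty]$ from \eqref{JN}, define
\[
d=\max\Big\{1,\ \min\big\{N,\ (rJ_N/\ve^2)^{1/(2k+1)}\big\}\Big\}.
\]

\begin{theorem}\label{T1}
Let either $\cQ=\cQ(\Psi)$ with any $\Psi$ of the form \eqref{JN}, or $\cQ=\{Q\}$ with $Q$ conditionally Gaussian and $\Psi=\Psi_Q$. Then for all $\ve>0$, $r>0$ and $N\ge1$
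\[
C^{-1}\,r\,d^{-2k}\le\Rfb(H^k_r,\cQ)\le\Rfix(H^k_r,\cQ)\le C\,r\,d^{-2k},
\]
where $C$ depends only on $k$. The upper bound is attained by gated sampling.
\end{theorem}

\begin{remark}
For Brownian noise $J_N=\varrho^{-2}$. For $\Psi(u)=\varrho^2u^2+\lambda\min(1,au^2)$,
\[
J_N=\max\Big\{\frac1{\varrho^2+\lambda a},\ \frac{N}{(N+\lambda)\varrho^2}\Big\}.
\]
The first term corresponds to averaging the impulses and the second to observing between them. With stable jumps, $\Psi(u)\asymp\varrho^2u^2+u^\alpha$, there is a transition at $\alpha=1$:
\[
J_N\asymp\begin{cases}\min\{\varrho^{-2},\,N^{2/\alpha-1}\},&1\le\alpha<2,\\
\min\{\varrho^{-2},\,N\varrho^{-4(1-\alpha)/(2-\alpha)}\},&0<\alpha<1.\end{cases}
\]
\end{remark}

\begin{remark}
For a single known noise some condition on the jump law is needed. If all jumps have the same known size and the Brownian part is small, reduction modulo that size removes them from the samples, whatever their intensity.
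\end{remark}

\subsection{Asymptotic efficiency}

Recall the Pinsker constant
\[
l_*(r)=((2k+1)r)^{1/(2k+1)}\Big(\frac{k}{(k+1)\pi}\Big)^{2k/(2k+1)},
\]
and put
\[
\Gfix(c)=\max_{0\le\tau\le1}\tau e^{-c\tau}=\begin{cases}e^{-c},&c\le1,\\ 1/(ec),&c>1,\end{cases}
\qquad \Gfb(c)=\min(1,1/c).
\]

\begin{theorem}\label{T2}
Under $(\mathbf C_1)$,
\[
\lim_{\ve\to0}\big(\Gfix(c)/\ve^2\big)^{2k/(2k+1)}\,\Rfix(W^k_r,\{Q\})=l_*(r).
\]
The limit is attained by gated sampling with $N$ windows of width $\min(1,1/c)/N$.
\end{theorem}

\begin{theorem}\label{T3}
Assume $(\mathbf C_1)$, and assume that $c\le1$ or that $(\mathbf C_2)$ holds. Then
\[
\lim_{\ve\to0}\big(\Gfb(c)/\ve^2\big)^{2k/(2k+1)}\,\Rfb(W^k_r,\{Q\})=l_*(r),
\]
and two rounds of measurements suffice. Under $(\mathbf C_1)$ alone the upper bound remains true, and the lower bound holds with $\min(1,3/(2c))$ in place of $\Gfb(c)$.
\end{theorem}

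\begin{remark}
For $0<c\le1$ a receiver with feedback loses nothing to the impulses, whereas every fixed receiver loses at least the factor $e^{c}$ in the signal/noise ratio. For $c\ge1$, under $(\mathbf C_2)$, feedback gains exactly the factor $e$.
\end{remark}

\section{The van Trees inequality for linear receivers}\label{s:vt}

In this section $Q$ is conditionally Gaussian, and $\varrho>0$ or $\nu$ is infinite. Thus $A$ is a.s.\ strictly increasing. Fix a receiver, possibly with feedback. If a test function lies in the span of those already used, its output can be computed from the earlier ones, and we may measure instead the first monomial outside this span. So we assume that $\psi_1,\dots,\psi_N$ are linearly independent for every $x\in\mathbb R^N$.

Write $\psi=(\psi_1,\dots,\psi_N)^\top$. For a bounded, possibly complex, function $\phi$ put
\[
\Gamma=\int_0^1\psi\psi^\top dA,\qquad b(\phi)=\int_0^1\psi\,\phi\,dt,\qquad Z(\phi)=\overline{b(\phi)}^{\,\top}\Gamma^{-1}b(\phi).
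\]
These are functions of $(A,x)$. The matrix $\Gamma$ is invertible, because a nonzero left continuous function is nonzero on an interval. Let $e_1,\dots,e_N$ be the Gram--Schmidt orthonormalization of $\psi_1,\dots,\psi_N$ in $L_2(dA)$. Define the \emph{leverage functions}
\[
\ell_n(t)=\sum_{j\le n}e_j^2(t),\qquad \ell(t)=\ell_N(t)=\psi(t)^\top\Gamma^{-1}\psi(t).
\]
Note that $e_n$ and $\ell_n$ depend only on $A$ and $x_1,\dots,x_{n-1}$. The next lemma is a standard fact on sequential Gaussian information \cite{TWW}. Its proof is in the Appendix.

\begin{lemma}\label{L}
Given $A,x_1,\dots,x_{n-1}$, the variable $\zeta_n=\int_0^1e_n\,d\xi$ is standard normal. Given $A$, the outputs have the density
\begin{equation}\label{dens}
p_A(x)=\det(2\pi\ve^2\Gamma)^{-1/2}\exp\Big\{-\frac{(x-b(S))^\top\Gamma^{-1}(x-b(S))}{2\ve^2}\Big\}.
\end{equation}
\end{lemma}

Let $S=\sum_j\theta_j\phi_j$ be a finite sum with bounded real $\phi_j$. Let the $\theta_j$ be independent with densities $q_j$, each either Gaussian or equal to $\cos^2(\pi\theta/2)\one_{|\theta|\le1}$. Put $I_j=\int(q_j')^2/q_j$; for the second density $I_j=\pi^2$. We write $\wt\E$ for the expectation including this prior.

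\begin{proposition}\label{P1}
Every estimator $\wh\theta_j$ based on the outputs satisfies
\[
\wt\E(\wh\theta_j-\theta_j)^2\ge\frac1{\ve^{-2}\,\wt\E Z(\phi_j)+I_j}.
\]
\end{proposition}

\begin{proof}
This is the argument of \cite{GL} for the observation $(A,x)$. We may assume that both expectations are finite. By Lemma \ref{L},
\[
\frac{\partial\ln p_A}{\partial\theta_j}=\ve^{-2}b(\phi_j)^\top\Gamma^{-1}(x-b(S))=\ve^{-1}\sum_{n=1}^N(e_n,\phi_j)\,\zeta_n .
\]
Given $\theta$, this is a sum of martingale differences with second moment $\ve^{-2}\E Z(\phi_j)$. Integration by parts in $\theta_j$, for fixed $(A,x)$, gives $\wt\E[(\wh\theta_j-\theta_j)\,\partial\ln(p_Aq_j)/\partial\theta_j]=1$. It remains to apply the Cauchy--Schwarz inequality.
\end{proof}

The essential step is to bound $\E Z(\phi)$ uniformly over the receivers. Let $\Phi$ be the concave function with
\[
\Phi(0)=0,\qquad\Phi'(v)=\varrho^2+\int\frac{a}{(1+av)^{5/2}}\,\nu(da).
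\]
If $\Phi'(0)=\infty$, we use the conventions $1/\infty=0$ and $0\cdot\infty=0$.

\begin{proposition}\label{P2}
For every receiver with feedback, every signal and every bounded $\phi$,
\begin{equation}\label{two}
\E\int_0^1\Phi(\ell(t))\,dt\le N,\qquad \E Z(\phi)\le\E\int_0^1\frac{|\phi(t)|^2}{\Phi'(\ell(t))}\,dt.
\end{equation}
Moreover, if $\sum_j|\phi_j|^2\le1$ on $[0,1]$, then
\begin{equation}\label{nine}
\sum_j\E Z(\phi_j)\le9\,J_N(\Psi^*_Q).
\end{equation}
\end{proposition}

\begin{proposition}\label{P3}
Under $(\mathbf C_1)$ we have $\E Z(\phi)\le G+o(1)$, uniformly in the signal, in complex $\phi$ with $|\phi|\le1$ and in the receiver, where
\begin{enumerate}
\item[(i)] $G=\Gfix(c)$ for fixed receivers;
\item[(ii)] $G=\min(1,3/(2c))$ for receivers with feedback;
\item[(iii)] $G=\Gfb(c)$ for receivers with feedback, if $(\mathbf C_2)$ also holds.
\end{enumerate}
\end{proposition}

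These two propositions are proved in Section \ref{s:pr}.

\begin{remark}
Since $\Phi'\ge\varrho^2$, \eqref{two} gives $\E Z(\phi)\le\|\phi\|^2/\varrho^2$. This is the information term in the van Trees inequality of \cite{BCP}. The rest of $\Phi'$ accounts for the jumps that the receiver has not resolved.
\end{remark}

\section{Lower bound}\label{s:low}

\subsection{The lower bound in Theorem \ref{T1}}

By scaling we take $r=1$. In both cases $\cQ$ contains a conditionally Gaussian $Q$ with $\Psi^*_Q\ge\Psi$. For a single noise this is \eqref{psistar}. For $\cQ(\Psi)$, let $\varrho$ and $\Pi$ define $\Psi$, and take for $\nu$ the image of $\Pi$ under $z\mapsto z^2$; then $\Psi_Q\le\Psi^*_Q=\Psi$. We work with this $Q$.

Fix a nonzero smooth $\phi$ supported in $(0,1)$, with zero mean, $|\phi|\le1$ and $|\phi^{(k)}|\le1$. For an integer $m\ge1$ let
\[
S(t)=m^{-k}\sum_{j=0}^{m-1}\theta_j\,\phi(mt-j),
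\]
where the $\theta_j$ have the $\cos^2$ prior. Then $S\in H^k_1$. By projection on the span of these functions, the Bayes risk is at least $m^{-2k-1}\|\phi\|^2\inf_{\wh\theta}\wt\E|\wh\theta-\theta|^2$. We claim that
\begin{equation}\label{claim}
\wt\E|\wh\theta-\theta|^2\ge m/(4\pi^2)
\end{equation}
for $m=\lceil(J_N/\ve^2)^{1/(2k+1)}\rceil$, if $J_N<\infty$, and also for $m=2N$. The smaller of these values is at most $2d$, so \eqref{claim} gives the lower bound.

If $J_N<\infty$, then $\Psi$ is unbounded. Hence $\varrho>0$ or $\nu$ is infinite, and Section \ref{s:vt} applies. Proposition \ref{P1}, the convexity of $1/z$ and \eqref{nine} give
\[
\wt\E|\wh\theta-\theta|^2\ge\frac{m^2}{9\ve^{-2}m^{-2k}J_N+m\pi^2}\ge\frac{m}{9+\pi^2}.
\]

For $m=2N$ we reveal the trajectory of $\xi$. The outputs then amount to $N$ sequentially chosen linear forms in $\theta$. Let $q$ be the joint prior density, which is $C^1$ with compact support. By induction on the number of forms, the posterior law lives on an affine subspace of dimension at least $N$ and has there a density proportional to $q$. Let $P$ be the orthogonal projector on the direction of this subspace. Integration by parts along the subspace gives
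\[
\wt\E\,(\wh\theta-\theta)^\top P\,\nabla\ln q(\theta)=\wt\E\operatorname{tr}P\ge N .
\]
Since $\wt\E|\nabla\ln q|^2=m\pi^2$, the Cauchy--Schwarz inequality yields \eqref{claim}. \qed

\subsection{The lower bounds in Theorems \ref{T2} and \ref{T3}}

We use Pinsker's prior, as in \cite{BCP}. Define $\omega=\omega(\sigma,r)$ by
\begin{equation}\label{omega}
\frac{2k(2\pi)^{2k}}{(k+1)(2k+1)}\,\sigma^2\omega^{2k+1}=r,\quad\text{so that}\quad
\frac{2k}{k+1}\,\sigma^2\omega=l_*(r)\,\sigma^{4k/(2k+1)}.
\end{equation}
Take $G$ from Proposition \ref{P3}, and fix $G_1>G$ and $r_1<r$. Put $\sigma^2=\ve^2/G_1$ and $\omega=\omega(\sigma,r_1)$. For $1\le j<\omega$, give the coefficients of $\sqrt2\cos2\pi jt$ and $\sqrt2\sin2\pi jt$ independent centered normal laws with variance $s_j=\sigma^2((\omega/j)^k-1)$. The other coefficients are zero.

The values of $Z$ on these two functions add up to $2Z(e^{2\pi\mathrm ijt})$. So Propositions \ref{P1} and \ref{P3} and convexity show that, for small $\ve$, the Bayes risk is at least
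\[
\sum_{j<\omega}\frac2{\sigma^{-2}+s_j^{-1}}=2\sigma^2\sum_{j<\omega}\big(1-(j/\omega)^k\big)\sim l_*(r_1)\,\sigma^{4k/(2k+1)}.
\]
Under the prior, $\|S^{(k)}\|^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights are $O(1/\omega)$ and their sum tends to $r_1$. By Bernstein's inequality, the probability that $S\notin W^k_r$ is exponentially small in $\omega$. We may assume $\|\wh S\|^2\le r$. Then, by the Cauchy--Schwarz inequality, this event contributes an exponentially small amount to the Bayes risk. Letting $r_1\uparrow r$ and $G_1\downarrow G$ proves the lower bounds. For $c\le1$ in Theorem \ref{T3}, case (ii) already gives $G=1$. \qed

\section{Upper bound}\label{s:up}

\subsection{The upper bound in Theorem \ref{T1}}

Again $r=1$, and $C,C_1$ denote constants depending only on $k$. It is enough to treat $\cQ(\Psi)$. If $d=1$, we take $\wh S=0$. Otherwise $N\ge2$ and $J_N\ge\ve^2d^{2k+1}$. Choose $u>0$ with $4Nu^2(N+\Psi(u))^{-2}\ge\ve^2d^{2k+1}/2$, and put
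\[
n=[N/2],\qquad h=\frac1{8k(N+\Psi(u))},\qquad \sigma=\frac{\ve}{uh}.
\]
Then $\sigma^2\le Cnd^{-2k-1}$ and $d\le3n$. We use gated sampling with $2n$ windows of width $h$. Let $Y_i$ be its outputs divided by $h$, indexed modulo $2n$. Write $\bar g(t)=h^{-1}\int_t^{t+h}g(s)\,ds$.

\emph{Symmetrization.} Fix an odd $j<2n$ and put $S_j=S-S(\cdot+j/2n)$. Then
\[
Y_{2i}-Y_{2i+j}=\bar S_j(i/n)+\eta_i,\qquad0\le i<n,
\]
where the $\eta_i$ are independent and symmetric. Each is distributed as $\ve(\xi_h-\xi'_h)/h$, with $\xi'$ an independent copy of $\xi$. Bound the probability of a jump larger than $1/u$ by the expected number of such jumps, and apply Chebyshev's inequality to the rest. This gives
\[
\P(|\eta_i|>\sigma)\le2h\Psi(u)\le1/(4k).
\]

\emph{One scale.} Fix $t$ and an integer $1\le m\le n/k$. For $v=1,\dots,m$ consider the nodes $t_l=([nt]+v+lm)/n$, $0\le l<k$. The map $g\mapsto\bar g$ is a bijection on the polynomials of degree less than $k$. So there are weights with $\sum_lw_l\,\bar g(t_l)=g(t)$ for all such polynomials. In units of $m/n$ the nodes have spacing one and lie within distance $k$ of $t$, and the window is at most one. Hence $\sum_l|w_l|\le C_1$.

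Apply these weights to the differences above. Different $v$ use disjoint data, so by Taylor's formula we obtain independent variables
\[
X_v=S_j(t)+\beta_v+\eta'_v,\qquad|\beta_v|\le\beta:=C(m/n)^k,
\]
where $\eta'_v$ is symmetric and $\P(|\eta_v'|>C_1\sigma)\le1/4$. Put $\chi(z)=\max\{-1,\min\{1,z/(2C_1\sigma)\}\}$. Let $\wh\theta_m$ be the Huber estimator \cite{Hu}, the midpoint of the set of roots of $\sum_v\chi(X_v-\theta)=0$. Symmetry and monotonicity give $\E\chi(\eta'_v+s)\ge\frac38\min\{1,s/(C_1\sigma)\}$ for $s>0$. By Hoeffding's inequality,
\begin{equation}\label{hoef}
\P\big(|\wh\theta_m-S_j(t)|>\beta+s\big)\le2\exp\big(-C^{-1}m\min\{1,s^2/\sigma^2\}\big).
\end{equation}

\emph{All scales.} As the noise need not have moments, we control rare large errors by intersecting confidence intervals \cite{Le,GN}. For $p\ge0$ let $m_p=2^p\lceil n/d\rceil$ and $s_p=(m_p/n)^k$. As long as $m_p\le n/k$, let $D_p$ be the closed interval with center $\wh\theta_{m_p}$ and radius $\beta+s_p$. By \eqref{hoef}, it misses $S_j(t)$ with probability at most $2\exp(-2^p/C)$. For the first $p$ with $m_p>n/k$ put $D_p=[-2,2]$ and stop. Every $D_p$ has length at most $Cs_p$.

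Let $\wh S_j(t)$ be the midpoint of $\bigcap_{l\ge p}D_l$ for the smallest $p$ for which this set is nonempty. Let $p^*$ be the smallest index from which all intervals contain $S_j(t)$. Then $|\wh S_j(t)-S_j(t)|\le Cs_{p^*}$, and $\P(p^*=p)\le2\exp(-2^{p-1}/C)$ for $p\ge1$. Therefore
\[
\E(\wh S_j(t)-S_j(t))^2\le Cs_0^2\le Cd^{-2k}.
\]

Finally let $\wh S$ be the average of $\wh S_j$ over the $n$ odd values of $j$. The average of the $S_j$ equals $S-R$, where $R$ has period $1/n$, zero mean and $|R^{(k)}|\le1$. Thus $|R|\le n^{-k}$, and $\E\|\wh S-S\|^2\le Cd^{-2k}$. \qed

\subsection{Block receivers}

Assume $(\mathbf C_1)$. Divide $[0,1]$ into $n$ equal blocks, with $\varsigma=\ve\sqrt n\to\infty$. The rescaled trajectory in block $i$ is
\[
y^i_s=\frac{\sqrt n}{\ve}\big(y_{(i+s)/n}-y_{i/n}\big)=\frac1\varsigma\int_0^sS\Big(\frac{i+v}n\Big)dv+w_s+z_s,\qquad0\le s\le1.
\]
Here $w$ is a standard Brownian motion and $z$ is an independent jump process. Write $\E_0$ for the expectation when $S=0$.

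\begin{proposition}\label{P4}
Let $X=X_\ve$ be a functional of one block trajectory, bounded by a constant $K$, and let $\mu=\E_0Xw_1$. Suppose that $\liminf\mu>0$ and $\liminf\mu^2/\E_0X^2\ge G>0$. Then some estimator based on the values $X(y^i)$ satisfies
\[
\limsup_{\ve\to0}\,(G/\ve^2)^{2k/(2k+1)}\sup_{S\in W^k_r}\E\|\wh S-S\|^2\le l_*(r).
\]
\end{proposition}

\begin{proof}
By the Cameron--Martin formula, the mean of $X$ under a constant drift $\theta$ is $g(\theta)=\E_0Xe^{\theta w_1-\theta^2/2}$. Thus $g'(0)=\mu$. Also $g$ is the convolution of a function bounded by $K$ with the normal density, so each of its derivatives is bounded uniformly in $\ve$.

Put $T(s)=\varsigma g(s/\varsigma)/\mu$. Uniformly on $[-\sqrt r,\sqrt r]$ we have $T'\to1$ and $T^{(j)}\to0$ for $j\ge2$. By the chain rule, the periodic function $\wt S=T\circ S$ satisfies $\|\wt S^{(k)}\|^2\le r+o(1)$ uniformly on $W^k_r$.

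Let $U$ be the step function equal to $U_i=\varsigma X(y^i)/\mu$ on block $i$. The total variation distance between Brownian motions with two deterministic drifts is at most half the $L_2$ distance of the drifts. Hence, for $t$ in block $i$, $|\E U_i-\wt S(t)|$ is at most $K/\mu$ times the oscillation of $S$ on that block. It follows that
\[
\|\E U-\wt S\|\le K\|S'\|/(\mu n)=o(\ve^2).
\]
For the same reason $\E X^2(y^i)\le\E_0X^2+O(1/\varsigma)$. The $U_i$ are independent, so for $\|\phi\|=1$
\[
\operatorname{Var}(U,\phi)\le n^{-1}\max_i\operatorname{Var}U_i\le(1+o(1))\sigma^2,\qquad\sigma^2=\ve^2/G .
\]
Multiply the trigonometric coefficients of $U$ at frequency $j\ge0$ by $(1-(j/\omega)^k)_+$, where $\omega=\omega(\sigma,r)$. The resulting estimator of $\wt S$ has risk at most
\[
(1+o(1))\Big(\frac r{(2\pi\omega)^{2k}}+\frac{4k^2\sigma^2\omega}{(k+1)(2k+1)}\Big)=(1+o(1))\,l_*(r)\,\sigma^{4k/(2k+1)},
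\]
by \eqref{omega}. Clip it to $T([-\sqrt r,\sqrt r])$ and apply $T^{-1}$, whose Lipschitz constant tends to one.
\end{proof}

We apply this with $n\asymp N$ and $X=x\one_{|x|\le K}$, where $x$ is one output of the block. Put $\kappa_K=\E w_1^2\one_{|w_1|\le K}$. The process $z$ has two independent parts. The first has variance $\int a\,\nu_0(da)\to0$. The second consists of the strong jumps. They arrive at rate $\lambda/n$ and, given $A$, are centered normal with variances at least $na_*\to\infty$.

\subsection{The upper bound in Theorem \ref{T2}}

Take $n=N$, $\tau=\min(1,1/c)$ and $x=y^i_\tau/\sqrt\tau$, and let $S=0$. With probability tending to $e^{-c\tau}$ the window has no strong jump, and then $x-w_\tau/\sqrt\tau\to0$ in probability. The probability that it has a strong jump and $|x|\le K$ tends to zero. Hence
\[
\mu\to\sqrt\tau\,e^{-c\tau}\kappa_K,\qquad\E_0X^2\to e^{-c\tau}\kappa_K .
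\]
Proposition \ref{P4} applies with $G=\Gfix(c)\kappa_K$, and $\kappa_K\to1$ as $K\to\infty$. \qed

\subsection{The upper bound in Theorem \ref{T3}}

Fix $\tau\in(0,1]$ with $c\tau<1$ and an integer $L\ge2$. Take $n=[N/(L+1)]$. In each block divide $(0,\tau]$ into $L^2$ equal cells, and let $\Delta$ be the vector of increments of $y^i$ over them. Fix an $L\times L^2$ matrix $V$ in which any $L$ columns are independent, for example a Vandermonde matrix.

The first round measures $V\Delta$. A set of cells is \emph{accepted} if $V\Delta$ lies within distance $(na_*)^{1/4}$ of the span of the corresponding columns. Let $\wh T$ be an accepted set of the smallest size, with ties broken in a fixed order. The second round measures
\[
x=\tau^{-1/2}\sum_{j\notin\wh T}\Delta_j .
\]
In total there are $n(L+1)\le N$ outputs.

Let $S=0$, and let $T_0$ be the set of cells containing a strong jump. The rest of the noise is bounded in probability, so $T_0$ is accepted with probability tending to one. Now let $|T|<L$ and $j\in T_0\setminus T$. There is a fixed unit vector orthogonal to the columns in $T$ but not to column $j$. Given $A$, its inner product with $V\Delta$ is normal with variance at least a positive constant times $na_*$. So $T$ is accepted with probability tending to zero. There are finitely many pairs $(T,j)$, and therefore
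\[
\P(\wh T\ne T_0,\ |T_0|<L)\to0 .
\]
The size of $T_0$ is at most a Poisson variable whose mean tends to $c\tau(L+1)$. Since $c\tau<1$, the event $|T_0|\ge L$ has small probability for large $L$. On the event $\{\wh T=T_0,\,|T_0|<L\}$ the difference $x-w_\tau/\sqrt\tau$ has mean square at most $1/L+o(1)$.

Thus $x-w_\tau/\sqrt\tau\to0$ in probability when first $\ve\to0$ and then $L\to\infty$. In this iterated limit $\mu\to\sqrt\tau\kappa_K$ and $\E_0X^2\to\kappa_K$. So, for suitable fixed $\tau$, $K$ and $L$, Proposition \ref{P4} applies with $G$ arbitrarily close to $\min(1,1/c)$. \qed

\section{Proofs}\label{s:pr}

\subsection{Proof of Proposition \ref{P2}}

Let $A^{t,a}$ be $A$ with an additional jump $a$ at time $t$. The Mecke formula \cite[Theorem 4.1]{LP} states that, for measurable $H\ge0$,
\begin{equation}\label{mecke}
\E\sum_{t\le1:\,\Delta A_t>0}H(t,\Delta A_t,A)=\int_0^1\!\!\int\E H(t,a,A^{t,a})\,\nu(da)\,dt .
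\end{equation}
Let $\P^{t,a}$ be the law of $(A,x)$ under which $A$ keeps its distribution and $x$ has the conditional density $p_{A^{t,a}}$. Under this law too, $\Gamma$, $\ell_n$ and $Z$ denote the functions of $(A,x)$ defined in Section \ref{s:vt}, computed without the additional jump.

For fixed $x$ the test functions are fixed, and the additional jump replaces $\Gamma$ by $\Gamma+a\psi(t)\psi(t)^\top$. The first $n$ outputs form a receiver, so \eqref{dens} applies to them. By the rank one formulas for the determinant and the inverse, the likelihood ratio of $\P^{t,a}$ to $\P$ for $(A,x_1,\dots,x_n)$ is
\begin{equation}\label{lr}
\frac1{\sqrt{1+a\ell_n(t)}}\exp\Big\{\frac{aM_n^2}{2(1+a\ell_n(t))}\Big\}\ge\frac1{\sqrt{1+a\ell_n(t)}},
\qquad M_n=\sum_{j\le n}e_j(t)\zeta_j .
\end{equation}
Here the $\zeta_j$ are regarded as functions of $(A,x)$.

\emph{The first inequality.} For $v>0$ the event $\{a\ell(t)>v\}$ is the disjoint union of the events $\{a\ell_{n-1}(t)\le v<a\ell_n(t)\}$, where $\ell_0=0$. The $n$-th of them depends only on $A,x_1,\dots,x_{n-1}$. Applying \eqref{lr} to it with $n-1$ outputs and summing over $n$, we get
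\begin{equation}\label{key}
\P^{t,a}(a\ell(t)>v)\ge(1+v)^{-1/2}\,\P(a\ell(t)>v).
\end{equation}
Next, $\int_0^1\ell\,dA=N$ identically. The additional jump turns $\ell(t)$ into $\ell(t)/(1+a\ell(t))$. So \eqref{mecke} with $H(t,a,A)=\int a\,\ell(t)\,p_A(x)\,dx$ gives
\begin{equation}\label{budget}
N=\varrho^2\,\E\int_0^1\ell\,dt+\int_0^1\!\!\int\E^{t,a}\frac{a\ell(t)}{1+a\ell(t)}\,\nu(da)\,dt .
\end{equation}
By \eqref{key},
\begin{equation}\label{layer}
\E^{t,a}\frac{a\ell(t)}{1+a\ell(t)}=\int_0^\infty\frac{\P^{t,a}(a\ell(t)>v)}{(1+v)^2}\,dv\ge\E\int_0^{a\ell(t)}\frac{dv}{(1+v)^{5/2}} .
\end{equation}
Together with \eqref{budget}, this is the first inequality in \eqref{two}.

\emph{The second inequality.} Put $Z=Z(\phi)$ and $f(t)=\psi(t)^\top\Gamma^{-1}b(\phi)$. Then
\begin{equation}\label{f}
Z=\int_0^1|f|^2dA=\int_0^1\overline\phi f\,dt .
\end{equation}
The additional jump does not increase $Z$, and it turns $f(t)$ into $f(t)/(1+a\ell(t))$. Hence, for $K>0$, \eqref{mecke} and \eqref{lr} give
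\begin{align*}
\E Z\one_{Z\le K}&\ge\varrho^2\,\E\one_{Z\le K}\int_0^1|f|^2dt+\int_0^1\!\!\int\E^{t,a}\frac{a|f(t)|^2\one_{Z\le K}}{(1+a\ell(t))^2}\,\nu(da)\,dt\\
&\ge\E\one_{Z\le K}\int_0^1|f|^2\,\Phi'(\ell)\,dt .
\end{align*}
Note that $f=0$ where $\ell=0$. The last expression in \eqref{f} therefore gives
\[
2Z\le\int_0^1|f|^2\Phi'(\ell)\,dt+\int_0^1\frac{|\phi|^2}{\Phi'(\ell)}\,dt .
\]
Multiply by $\one_{Z\le K}$, take expectations, and subtract the finite quantity $\E Z\one_{Z\le K}$. Letting $K\to\infty$ proves the second inequality in \eqref{two}.

\emph{The bound \eqref{nine}.} We may assume $J=J_N(\Psi^*_Q)<\infty$. Since $\int_0^z(1+v)^{-5/2}dv\ge\frac25\min(1,z)$ and $\Phi$ is concave, for all $u>0$ and $v\ge0$
\[
\Phi(v)+\Phi'(v)u^2\ge\Phi(u^2)\ge\tfrac25\Psi^*_Q(u)\ge\tfrac25\big(2u\sqrt{N/J}-N\big).
\]
The discriminant of this quadratic inequality in $u$ is nonpositive, that is,
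\[
\frac1{\Phi'(v)}\le\frac{25J}{4N}\Big(\Phi(v)+\frac{2N}5\Big).
\]
Now \eqref{two} gives $\sum_j\E Z(\phi_j)\le\frac{25}4\cdot\frac75J\le9J$. \qed

\subsection{Proof of Proposition \ref{P3} (i)}

For a fixed receiver, $Z=Z(\phi)$ depends only on $A$ and on the span of the test functions. We take them orthonormal in $L_2[0,1]$. Deleting or shrinking jumps of $A$ increases $Z$. So we may assume $\nu=\lambda\delta_a$ with $a=a_*$. Put $K=Na\to\infty$ and $c_\ve=\lambda/N$.

Introduce the jumps gradually. In an auxiliary time $s\in[0,1]$, let independent uniform points $t_i$ arrive at rate $\lambda$, and let $\Gamma=I+a\sum_i\psi(t_i)\psi(t_i)^\top$, with the sum over the points that have arrived. Besides $Z$ we follow
\[
D=\frac{\ln\det(I+K\Gamma^{-1})}{N\ln(1+K)} ,
\]
which measures the fraction of the dimensions not yet spoiled by jumps. Initially $D=1$. Since $\Gamma\ge I$, concavity of the logarithm gives $\int_0^1\ell\,dt=\operatorname{tr}\Gamma^{-1}\le ND$. From \eqref{f} and $|\phi|\le1$,
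\begin{equation}\label{ff}
\int_0^1|f|^2dt\le Z\le\int_0^1|f|\,dt,\qquad\text{and hence } Z\le1 .
\end{equation}

A new point at $t$ decreases $Z$ by $a|f(t)|^2/(1+a\ell(t))$. It decreases $\ln\det(I+K\Gamma^{-1})=\ln\det(\Gamma+KI)-\ln\det\Gamma$ by
\[
\ln(1+a\ell(t))-\ln\big(1+a\psi(t)^\top(\Gamma+KI)^{-1}\psi(t)\big).
\]
By Jensen's inequality, the integral in $t$ of the last logarithm is at most $\ln(1+aN/K)=\ln2$. Let $z(s)$ and $\delta(s)$ be the expectations of $Z$ and $D$ at time $s$. Both variables are bounded and the arrival rate is finite, so
\begin{gather}
z'=-c_\ve q,\qquad q:=\E\int_0^1\frac{|f|^2}{1/K+\ell/N}\,dt,\label{ode1}\\
\delta'\le-\frac{c_\ve}{\ln(1+K)}\Big(\E\int_0^1\ln(1+a\ell)\,dt-\ln2\Big).\label{ode2}
\end{gather}
By \eqref{ff} and the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
z^2\le q\,(\delta+1/K).
\end{equation}

Put $\eta=1/\ln K$, which is less than one for small $\ve$, and let $T=\{t:\ell(t)>\eta N\}$, with Lebesgue measure $|T|$. By \eqref{ff}, $Z\le\frac12(|T|+Z)+\int_{T^c}|f|\,dt$. Therefore
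\[
\E|T|\ge z-2\sqrt{(\eta+1/K)\,q}.
\]
On $T$ we have $\ln(1+a\ell)\ge\ln(1+K)-\ln(1/\eta)$. Also $c_\ve\int_0^1q\,ds\le z(0)\le1$, so that $c_\ve\int_0^1\sqrt q\,ds\le\sqrt{c_\ve}$. Integrating \eqref{ode2}, we obtain
\[
0<\delta(s)+\frac1K\le w(s):=1+\gamma-c_\ve\int_0^sz(v)\,dv,
\]
where
\[
\gamma=\frac1K+2\sqrt{c_\ve(\eta+1/K)}+\frac{c_\ve\ln(2/\eta)}{\ln(1+K)}\to0 .
\]

Now \eqref{ode1} and \eqref{cs} give $z'\le-c_\ve z^2/w$, while $w'=-c_\ve z$. Hence $z/w$ is nonincreasing. Let $\tau=z(1)/w(1)$; then $0\le\tau\le1$. Throughout $[0,1]$ we have $w'/w\le-c_\ve\tau$, and so
\[
\E Z(\phi)\le z(1)=\tau\,w(1)\le(1+\gamma)\,\tau e^{-c_\ve\tau}\le(1+\gamma)\,\Gfix(c_\ve).
\]
The right side depends neither on the receiver nor on $\phi$, and tends to $\Gfix(c)$. \qed

\subsection{Proof of Proposition \ref{P3} (ii) and (iii)}

Since $\Phi'\ge1$, we always have $\E Z(\phi)\le1$. So let $c>0$, and fix $K>1$. Put $\Lambda=\lambda a_*(1+K)^{-5/2}$, which tends to infinity. With $p=F\{a:av\le K\}$ we have $\Phi'(v)\ge1+\Lambda p$. Hence $1/\Phi'(v)\le1-p+1/\Lambda$, and \eqref{two} gives
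\begin{equation}\label{H}
\E Z(\phi)\le H_K+\frac1\Lambda,\qquad H_K=\int_0^1\!\!\int\P(a\ell(t)>K)\,F(da)\,dt .
\end{equation}
By \eqref{budget} and \eqref{layer}, $H_K\int_0^K(1+v)^{-5/2}dv\le N/\lambda$. The integral tends to $2/3$ as $K\to\infty$. This proves (ii).

For (iii) let $B_{t,a}=\{1/K<a\ell(t)\le K\}$. We use \eqref{key} with $v=1/K$, and then Markov's inequality and \eqref{budget}:
\begin{equation}\label{split}
\frac{H_K}{\sqrt{1+1/K}}\le\Big(1+\frac1K\Big)\frac N\lambda+\int_0^1\!\!\int\P^{t,a}(B_{t,a})\,F(da)\,dt .
\end{equation}
We show that the last term tends to zero uniformly. For $n=N$ the ratio \eqref{lr} is the average of $\mathcal E_v=\exp(vM_N-v^2\ell(t)/2)$ over $v\sim\mathcal N(0,a)$. By Lemma \ref{L} and successive conditioning, $\E\mathcal E_v=1$ for every $v$. On $B_{t,a}$ we have $\mathcal E_v^2\le\mathcal E_{2v}\,e^{v^2K/a}$. So
\[
\E\,\mathcal E_v\one_{B_{t,a}}\le\min\Big\{1,\ e^{v^2K/(2a)}\sqrt{\P(B_{t,a})}\Big\}.
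\]
Splitting the average at $|v|=R\sqrt a$, we get for every $R>0$
\[
\P^{t,a}(B_{t,a})\le R^{-2}+e^{R^2K/2}\sqrt{\P(B_{t,a})}.
\]
The law of $\ell(t)$ under $\P$ does not depend on $a$. Hence, by Fubini's theorem and $(\mathbf C_2)$,
\[
\int\P(B_{t,a})\,F(da)\le\sup_{z>0}F([z,K^2z])\to0 .
\]
By Jensen's inequality, and since $R$ is arbitrary, the last term of \eqref{split} tends to zero. Now \eqref{H} gives $\E Z(\phi)\le(1+1/K)^{3/2}/c+o(1)$. Letting $K\to\infty$ proves (iii). \qed

\section{Appendix}

\subsection*{Proof of Lemma \ref{L}}

Fix $A$, and put $E_j(t)=\int_{(0,t]}e_j\,dA$ and $\xi^{(n)}=\xi-\sum_{j\le n}\zeta_jE_j$. We show by induction that, given $x_1,\dots,x_n$, the process $\xi^{(n)}$ is centered Gaussian with covariance
\[
A_{s\wedge t}-\sum_{j\le n}E_j(s)E_j(t).
\]
This is clear for $n=0$. Suppose that it holds for $n$, and condition on $x_1,\dots,x_n$. Then $e_{n+1}$ is deterministic and orthogonal to $e_1,\dots,e_n$ in $L_2(dA)$. So $\zeta_{n+1}=\int e_{n+1}\,d\xi^{(n)}$ is standard normal and jointly Gaussian with $\xi^{(n)}$, and its covariance with $\xi^{(n)}_t$ is $E_{n+1}(t)$. Hence $\xi^{(n+1)}$ is independent of $\zeta_{n+1}$ and has the required covariance. Since $x_{n+1}$ is an invertible affine function of $\zeta_{n+1}$, the induction is complete.

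Write $\psi=Le$ with $L$ lower triangular. Then $\Gamma=LL^\top$ and $x=b(S)+\ve L\zeta$. The conditional density of $x_n$ given the earlier outputs is $(2\pi)^{-1/2}(\ve L_{nn})^{-1}\exp(-\zeta_n^2/2)$. The product of these densities is \eqref{dens}. \qed

\end{document}
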